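# A Variance Proof of the Finite-Trials Mismatch in Convex Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In convex Markov games, a policy can be scored by the utility of its expected state distribution, or by the expected utility of the distribution observed in $K$ trials. The main theorem of Zamboni, Mutti and Restelli (2025) bounds the gap between these scores for *joint*, *disjoint* and *mixture* objectives. Its proof uses a maximum over time, a union bound and an $\ell_1$ concentration inequality. Are these tools needed? We show that one variance computation replaces all three and removes the dependence on the horizon and the confidence level. It proves the joint and disjoint bounds in full generality. The mixture bound is false as printed, because its proof counts the states of different agents as independent samples. Our computation proves it under a weaker form of that implicit hypothesis. It also proves it for arbitrarily dependent agents up to an explicit team size, which is exactly optimal for two local states and optimal within a factor of 1.58 in general.

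## 1 Introduction

Many objectives in reinforcement learning (RL) are non-linear functions of the state distribution, a standard example being its entropy (Hazan et al., 2019). Such functions do not commute with expectation, so the value of a policy depends on the number of trials used to evaluate it (Mutti et al., 2022).

Zamboni et al. (2025) studied this *mismatch* for teams of agents. Their theorem "Finite-Trials Mismatch in cMGs" gives three bounds, the last of which says that adding agents helps as much as adding trials. Consider robots searching a building. If each chooses a wing at random, a large team covers both wings evenly in one trial. If they all follow a leader, the size of the team does not matter. The two cases differ in the variance of the visit frequencies, which turns out to be the only quantity a proof needs.

> **Research Questions:**
>
> (**Q1**) Can the mismatch bounds be proved without concentration inequalities?
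>
> (**Q2**) When does an additional agent count as an additional trial?

**Content Outline and Contributions.** Section 3 recalls the three bounds. Section 4 answers (**Q1**) with a sharper theorem, whose proof is one chain of elementary inequalities and relies on no cited result. Section 5 answers (**Q2**) by showing that the mixture bound cannot hold without a restriction. The variance computation itself is classical in distribution estimation (see Section 6). Our contribution is to show that it suffices here and to determine the range in which the mixture bound is valid. Complete proofs are in Appendix A.

## 2 Preliminaries

**Notation.** Logarithms are natural, and $e(x)$ is the point mass at $x$. For a random vector $X$, let
$$\operatorname{Var}(X):=\mathbb E\|X-\mathbb EX\|_2^2=\mathbb E\|X\|_2^2-\|\mathbb EX\|_2^2 .$$

**Interaction Protocol.** A Markov game has $N$ agents, each with local state space $\tilde{\mathcal S}$ of finite size $m$, and joint state space $\mathcal S=\tilde{\mathcal S}^N$. An initial distribution, a transition kernel and a joint policy $\pi$, possibly history-dependent, generate episodes of $T$ states. We draw $K$ independent episodes and write $s_{k,t}=(s^1_{k,t},\dots,s^N_{k,t})$ for the state at step $t$ of episode $k$.

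**Induced Distributions.** The empirical joint, per-agent and mixture distributions are
$$d_K=\frac1{KT}\sum_{k,t}e(s_{k,t}),\qquad d_{K,i}=\frac1{KT}\sum_{k,t}e(s^i_{k,t}),\qquad \tilde d_K=\frac1N\sum_i d_{K,i}.$$
Their expectations are denoted by $d^\pi$, $d^\pi_i$ and $\tilde d^\pi$.

**Convex Markov Games.** A convex Markov game (cMG; Gemp et al., 2024) adds a utility $\mathcal F$ on the relevant probability simplex. We assume that it is $L$-Lipschitz, meaning $|\mathcal F(p)-\mathcal F(q)|\le L\|p-q\|_1$. Our upper bounds do not require concavity, and our counterexamples use concave utilities.

## 3 Problem Formulation

Each distribution gives a finite-trials and an infinite-trials objective.

| Objective | Finite trials | Infinite trials |
|---|---|---|
| Joint | $\zeta_K=\mathbb E\,\mathcal F(d_K)$ | $\zeta_\infty=\mathcal F(d^\pi)$ |
| Disjoint | $\zeta^i_K=\mathbb E\,\mathcal F(d_{K,i})$ | $\zeta^i_\infty=\mathcal F(d^\pi_i)$ |
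| Mixture | $\tilde\zeta_K=\mathbb E\,\mathcal F(\tilde d_K)$ | $\tilde\zeta_\infty=\mathcal F(\tilde d^\pi)$ |

For $\delta\in(0,1]$, set
$$\Gamma:=2T^2\log(2T/\delta)\ \ge\ 2\log 2\ >\ 1 .$$
In this notation, Zamboni et al. (2025, Section 4) assert that every cMG and every policy satisfy
$$|\zeta_K-\zeta_\infty|\le L\sqrt{\Gamma|\mathcal S|/K},\tag{J}$$
$$|\zeta^i_K-\zeta^i_\infty|\le L\sqrt{\Gamma m/K},\tag{D}$$
$$|\tilde\zeta_K-\tilde\zeta_\infty|\le L\sqrt{\Gamma m/(NK)}.\tag{M}$$

Their proof of (M) applies an inequality for independent, identically distributed samples to the $NK$ local states observed at a given step. The model does not guarantee this independence. We isolate a weaker condition, which is assumed only where stated.

**Assumption 3.1 (Pairwise Independence).** *For each step $t$, the local states $s^1_{1,t},\dots,s^N_{1,t}$ are pairwise independent.*

The agents may have different distributions, and dependence across time is unrestricted. The assumption holds, for example, when agents act independently in separate copies of an environment, as in De Paola et al. (2025).

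## 4 A Variance Bound on the Finite-Trials Mismatch

We begin with the first question.

> (**Q1**) *Can the mismatch bounds be proved without concentration inequalities?*

**Theorem 4.1 (Horizon-Free Mismatch).** *For every cMG with an $L$-Lipschitz utility, every policy and every $K\ge1$,*
$$|\zeta_K-\zeta_\infty|\le L\sqrt{\frac{|\mathcal S|-1}{K}},\qquad |\zeta^i_K-\zeta^i_\infty|\le L\sqrt{\frac{m-1}{K}},\qquad |\tilde\zeta_K-\tilde\zeta_\infty|\le L\sqrt{\frac{m-1}{K}}.$$
*Under Assumption 3.1, the last bound improves to*
$$|\tilde\zeta_K-\tilde\zeta_\infty|\le L\sqrt{\frac{m-1}{NK}}.$$

The proof, in Appendix A.1, treats all four bounds at once. A random probability vector has variance below one, averaging $n$ independent such vectors divides this bound by $n$, and averaging over time cannot increase it.

Since $\Gamma>1$, comparing right-hand sides gives the original inequalities.

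**Corollary 4.2 (The Original Bounds).** *For every $\delta\in(0,1]$, inequalities (J) and (D) always hold. Inequality (M) holds if Assumption 3.1 is satisfied. It also holds, with no independence between agents, whenever*
$$N(m-1)\le\Gamma m.\tag{1}$$

Two points distinguish this argument from the original one.

*(i)* The mismatch is a deterministic number, and we bound it directly. The original proof passes to the worst time step, takes a union bound and invokes the tail inequality of Weissman et al. (2003), after which the tail estimate must still be converted into an expectation. None of these steps is needed.

*(ii)* Condition (1) covers interacting agents, for which the original proof of (M) does not apply. At $T=50$, it admits every team of at most 23,000 agents.

**Remark 1.** The presence of $\delta$ suggests a second reading of the original theorem, as a statement about the *realized* utility with probability $1-\delta$. Appendix A.3 proves that version too, with mutually independent agents in the case of (M). It is not used in the results above.

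## 5 The Role of the Number of Agents

We now show that the restriction on (M) in Corollary 4.2 cannot be dropped.

> (**Q2**) *When does an additional agent count as an additional trial?*

**Proposition 5.1 (Limits of the Mixture Bound).** *Fix $T\ge1$, $\delta\in(0,1]$ and $L>0$.*

1. *For $m=2$, inequality (M) holds for all cMGs with $N$ agents, all policies and all $K$ if and only if (1) holds.*
2. *For every $m\ge2$, if $N(m-1)\ge1.58\,\Gamma m$, then some cMG with $N$ agents violates (M) for all sufficiently large $K$.*

The proof is in Appendix A.2, but a small counterexample can be checked by hand. Take $T=K=\delta=1$ and place three agents together in one of two states, chosen by a fair coin. For $\mathcal F(p)=-\|p-(\tfrac12,\tfrac12)\|_1$, the mismatch is $1$. Inequality (M) would bound it by $\sqrt{4\log 2/3}<0.97$.

**Remark 2.** The failure persists with a deterministic start, deterministic transitions and independent actions. Let $T\ge2$, start all agents at state $0$, and let each choose actions uniformly in $\{0,1\}$. Let the transition send every agent to the state named by the action of agent 1. Then $\tilde d_K=d_{K,1}$ is non-constant, and its law does not depend on $N$. For $\mathcal F(p)=-\|p-\tilde d^\pi\|_1$ and any fixed $K$, the mismatch is therefore a positive constant, while the right side of (M) tends to zero as $N\to\infty$. By strict concavity, the entropy mismatch is also a positive constant in this game.

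## 6 Related Works

**Finite-Trials Convex RL.** The proof of Zamboni et al. (2025) adapts the single-agent argument of Mutti et al. (2022). Santos et al. (2025) also use a maximum over time, a union bound and $\ell_1$ concentration for their upper bound in discounted problems. They use the variance of the empirical occupancy to obtain a *lower* bound for strongly convex utilities. Zhang et al. (2021) control empirical occupancies in Euclidean norm through a vector concentration inequality. We are not aware of an earlier simplification or correction of the multi-agent theorem.

**Distribution Estimation.** The closest earlier argument is the second-moment proof that the empirical distribution of $n$ i.i.d. samples on $M$ points has expected $\ell_1$ error at most $\sqrt{M/n}$ (Berend and Kontorovich, 2012, Lemma 8 and Eq. (13)). Our proof applies that idea to time averages of random probability vectors that need not be identically distributed. The refinement from $M$ to $M-1$ and the asymptotic constant behind Proposition 5.1(2) are also known in the i.i.d. case; see Han et al. (2015).

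**Mean-Field Methods.** Similar estimates underlie mean-field approximations of multi-agent RL (Mondal et al., 2022). It is also well known there that common noise can keep the population distribution random in the limit of many agents (see Carmona and Laurière, 2026). Our counterexamples are elementary instances of this effect.

## 7 Conclusions and Perspectives

One variance computation proves the joint and disjoint mismatch bounds without their horizon and logarithmic factors. It does the same for the mixture bound when agents are pairwise independent. For arbitrary agents, it recovers the printed mixture bound over essentially the whole range of team sizes in which that bound is true. A natural next question is which weakly interacting dynamics still give $\operatorname{Var}(\tilde d_K)=O(1/(NK))$, since the proof needs nothing else from the game.

## A Proofs of the Main Theoretical Results

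### A.1 Proof of Theorem 4.1

In each of the four cases, the empirical distribution has the form
$$\hat d=\frac1T\sum_{t=1}^T\hat d_t,\qquad \hat d_t=\frac1n\sum_{j=1}^nX_{t,j},$$
where, for each $t$, the $X_{t,j}$ are pairwise independent random probability vectors on $M$ points:

| Case | Index $j$ | $X_{t,j}$ | $n$ | $M$ |
|---|---|---|---|---|
| Joint | $k$ | $e(s_{k,t})$ | $K$ | $\lvert\mathcal S\rvert$ |
| Disjoint | $k$ | $e(s^i_{k,t})$ | $K$ | $m$ |
| Mixture | $k$ | $\frac1N\sum_i e(s^i_{k,t})$ | $K$ | $m$ |
| Mixture, Assumption 3.1 | $(k,i)$ | $e(s^i_{k,t})$ | $NK$ | $m$ |

Every probability vector $p$ on $M$ points satisfies $1/M\le\|p\|_2^2\le1$. Applying this to $X_{t,j}$ and to its mean gives $\operatorname{Var}(X_{t,j})\le1-1/M$. Hence
$$
\big|\mathbb E\mathcal F(\hat d)-\mathcal F(\mathbb E\hat d)\big|^2
\overset{(a)}{\le}L^2M\operatorname{Var}(\hat d)
\overset{(b)}{\le}\frac{L^2M}{T}\sum_t\operatorname{Var}(\hat d_t)
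\overset{(c)}{=}\frac{L^2M}{Tn^2}\sum_{t,j}\operatorname{Var}(X_{t,j})
\le\frac{L^2(M-1)}{n}.
$$
Step (a) uses $(\mathbb EY)^2\le\mathbb EY^2$, the Lipschitz property and $\|x\|_1^2\le M\|x\|_2^2$. Step (b) is convexity of $\|\cdot\|_2^2$. Step (c) holds because variances of pairwise independent vectors add. Taking square roots gives all four bounds. ∎

### A.2 Proof of Proposition 5.1

Let $u$ be uniform on $\tilde{\mathcal S}$. Consider the game that draws one state from $u$, places every agent there and never moves them. Equip it with the concave, $L$-Lipschitz utility $\mathcal F(p)=-L\|p-u\|_1$. Under any policy, $\tilde d_K$ is the empirical distribution of $K$ independent draws from $u$, and
$$|\tilde\zeta_K-\tilde\zeta_\infty|=L\,\mathbb E\|\tilde d_K-u\|_1 .$$

*Part 1.* Sufficiency is Corollary 4.2. For necessity, take $m=2$ and $K=1$. The mismatch equals $L$, so (M) requires $1\le 2\Gamma/N$, which is (1).

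*Part 2.* For each state $x$, the variable $\sqrt K(\tilde d_K(x)-1/m)$ has mean zero and variance $(m-1)/m^2$. By the central limit theorem, it converges in law to a centered normal variable with that variance. Its second moments are bounded in $K$, so its first absolute moments converge as well. Summing over $x$ gives
$$\lim_{K\to\infty}\sqrt K\,|\tilde\zeta_K-\tilde\zeta_\infty|=cL\sqrt{m-1},$$
where $c=\mathbb E|Z|$ for a standard normal $Z$. Since $c^{-2}=1.5707\ldots<1.58$, the hypothesis implies $c^2(m-1)>\Gamma m/N$. Thus (M) fails for all sufficiently large $K$. ∎

### A.3 The High-Probability Reading

**Proposition A.1 (Realized Mismatch).** *Let $\hat d$, $n$ and $M$ be as in any row of the table in Appendix A.1. In the last row, assume that the agents' states are mutually independent at each step. Then, with probability at least $1-\delta$,*
$$|\mathcal F(\hat d)-\mathcal F(\mathbb E\hat d)|\le L\sqrt{\frac{2\log(2^M/\delta)}{n}}\le L\sqrt{\frac{\Gamma M}{n}}.$$

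*Proof.* We use the union bound over sign patterns that underlies Weissman et al. (2003). We also use Hoeffding's (1963) lemma: if $Y\in[-1,1]$, then $\mathbb E\exp(a(Y-\mathbb EY))\le\exp(a^2/2)$ for all real $a$.

Fix $v\in\{-1,1\}^M$. For each $t$, the variables $\langle v,X_{t,j}\rangle$ are independent and lie in $[-1,1]$. Convexity of the exponential and the lemma give, for $\lambda>0$,
$$\mathbb E\exp\big(\lambda\langle v,\hat d-\mathbb E\hat d\rangle\big)\le\frac1T\sum_t\mathbb E\exp\big(\lambda\langle v,\hat d_t-\mathbb E\hat d_t\rangle\big)\le\exp\Big(\frac{\lambda^2}{2n}\Big).$$
Since $\|x\|_1=\max_v\langle v,x\rangle$, Markov's inequality with $\lambda=n\varepsilon$ and a sum over $v$ yield
$$\Pr\big(\|\hat d-\mathbb E\hat d\|_1>\varepsilon\big)\le2^M\exp(-n\varepsilon^2/2).$$
Setting the right side equal to $\delta$ and applying the Lipschitz property proves the first inequality. The second follows from $2\log(2^M/\delta)\le2M\log(2/\delta)\le\Gamma M$. ∎
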